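\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Rank Threshold of Tensor Train Alternating Least Squares with a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating least squares (ALS) algorithm for tensor trains is commonly started at random. Huber, Schneider and Wolf asked whether this start admits stochastic error bounds, for low rank approximation and for more general objective functionals. We answer both questions. For a tensor of order $d$, one half-sweep from a Gaussian start of rank $s=\mathcal O(dr\log^2 d/\varepsilon)$ has expected squared error at most $1+\varepsilon$ times that of the best rank $r$ approximation. The rank $dr$ is necessary up to logarithms. Below it, the error can exceed the best one by a factor $\exp(\Omega(dr/s))$. This holds after the first half-sweep for every start chosen independently of the tensor, and after any number of sweeps for the Gaussian start. For general functionals no polynomial rank suffices: there are linear systems with condition number arbitrarily close to one and a rank one solution on which the algorithm fails forever, unless $s$ is exponential in $d$.
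\end{abstract}

\section{Introduction}
The tensor train (TT) format \cite{Ose} stores a tensor with a number of parameters that is linear in its order $d$. A standard way to compute in this format is the alternating least squares (ALS) algorithm \cite{HRS}, known in physics as one-site DMRG \cite{Sch}. It minimizes an objective functional over one component tensor at a time. Its quantitative theory is mainly local \cite{RU}, that is, it assumes a start close to the solution. In practice such a start is rarely available, and the components are drawn at random.

Huber, Schneider and Wolf \cite[Sections 4 and 6]{HSW} pointed out a way towards a theory of this random start. For low rank approximation, the first half-sweep of the ALS performs the same operations as their randomized TT-SVD. Only the test matrices differ. Instead of being independent and Gaussian, they are all built from the components of one random tensor train. They asked whether error bounds survive this structure and this dependence, and whether such bounds extend to more general objective functionals.

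In this work we determine, up to logarithmic factors, the rank $s$ that a random start needs in order to compete with the best approximation of rank $r$.
\begin{itemize}
\item We prove an error bound for the first half-sweep that holds for every $s\ge r+2$ (theorem \ref{thm:upper}). It does not contain the factor $\sqrt{d-1}$ of the TT-SVD, and it gives the factor $1+\varepsilon$ at rank $s=\mathcal O(dr\log^2d/\varepsilon)$. For fixed $r$ and $s$, the worst case factor for the expected squared error has exact order $(s/(s-r-1))^{d}$ (proposition \ref{prop:rate}).
\item If $r\ge2$ and $s\le c\,dr/\log(dr)$, the first half-sweep loses a factor $\exp(\Omega(dr/s))$ in the worst case, whatever the distribution of the start (theorem \ref{thm:any}). For the Gaussian start, no number of further sweeps repairs such a loss (theorem \ref{thm:trap}).
\item For general functionals the answer is negative, even for quadratic ones with condition number close to one and a rank one minimizer (theorem \ref{thm:general}). A global guarantee at polynomial rank is restored by applying freshly started half-sweeps to gradient steps (proposition \ref{prop:restart}).
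\end{itemize}

The rest of this section fixes the notation. Section \ref{sec:als} describes the algorithm and reviews earlier results. The error bound is proved in section \ref{sec:upper} and the lower bounds in section \ref{sec:lower}. Section \ref{sec:general} treats general functionals, and section \ref{sec:conclusions} lists what remains open.

\subsection{Tensors and Matricizations}
Tensors $\vec x\in\R^{n_1\times\dots\times n_d}$, $d\ge2$, are written in bold. The corresponding capital letter $X_k$ denotes the matricization whose rows are indexed by the first $k$ modes. In particular $X_d$ is a column. A tensor has TT-rank at most $r$ if $X_1,\dots,X_{d-1}$ have rank at most $r$, and we write
\[
\err_r(\vec x):=\min_{\text{TT-rank}(\vec z)\le r}\|\vec x-\vec z\| .
\]
Here and below $\|\cdot\|$ is the Euclidean or Frobenius norm. The sum of the singular values of a matrix is $\|\cdot\|_1$, the pseudoinverse is marked by $\dagger$, and $e_i$ are the canonical unit vectors. An operator defined on some of the modes is extended by the identity on the others, without change of notation. All statements refer to exact arithmetic.

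\subsection{Gaussian Matrices}
If $G\in\R^{\rho\times s}$ has independent $\mathcal N(0,1/s)$ entries and $\rho\le s$, the squared distance of one row from the span of the others has the law of $\chi^2_{s-\rho+1}/s$. For $s\ge\rho+2$ this gives the well known identity
\begin{equation}\label{eq:wishart}
\E\,(GG^T)^{-1}=\frac{s}{s-\rho-1}\,I ,
\end{equation}
on which the analysis of the randomized matrix SVD by Halko, Martinsson and Tropp \cite{HMT} rests.

\section{Alternating Least Squares with a Random Start}\label{sec:als}

\subsection{The Algorithm}
The iterates of the ALS depend on the frozen components only through the subspaces they span. We therefore state the algorithm in terms of left spaces $\cL_k\subseteq\R^{n_1\cdots n_k}$ and right spaces $\cR_k\subseteq\R^{n_{k+1}\cdots n_d}$, with $\cL_0=\cR_d=\R$.

\begin{definition}[Start]
A \emph{start of rank at most $s$} consists of spaces $\cR_k\subseteq\R^{n_{k+1}}\otimes\cR_{k+1}$, $1\le k<d$, of dimension at most $s$. The \emph{Gaussian start of rank $s$} is given by $\cR_k=\operatorname{range}\Omega_k$, where
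\begin{equation}\label{eq:omega}
\Omega_d=1,\qquad \Omega_k=(I_{n_{k+1}}\otimes\Omega_{k+1})\,G_k ,
\end{equation}
and the matrices $G_1,\dots,G_{d-1}$ have $s$ columns and independent $\mathcal N(0,1/s)$ entries.
\end{definition}

The matrix $G_k$ is the reshaped component number $k+1$ of a Gaussian tensor train. We call its $n_{k+1}$ row blocks $G_{k,i}$ its slices. Orthogonalizing this tensor train does not change the spaces $\cR_k$.

\begin{lstlisting}[caption=Alternating least squares, label=list:als, mathescape=true]
Input: functional $\cJ$, start $\cR_1,\dots,\cR_{d-1}$
Repeat:
  For $k=1,\dots,d-1$:
    $\vec y:=$ minimizer of $\cJ$ on $\cL_{k-1}\otimes\R^{n_k}\otimes\cR_k$
    $\cL_k:=$ column space of $Y_k$
  For $k=d,\dots,2$:
    $\vec y:=$ minimizer of $\cJ$ on $\cL_{k-1}\otimes\R^{n_k}\otimes\cR_k$
    $\cR_{k-1}:=$ row space of $Y_{k-1}$
\end{lstlisting}

If $Y_k$ is rank deficient, an implementation by QR decompositions adds further directions. We allow any enlargement of $\cL_k$ inside $\cL_{k-1}\otimes\R^{n_k}$ up to the dimension of $\cR_k$, and likewise for the right spaces. The value of $\cJ$ never increases. The \emph{result of the first half-sweep} is the iterate computed at the first visit of position $d$.

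Until section \ref{sec:general} the functional is $\cJ(\vec y)=\|\vec x-\vec y\|^2$. Let $\Pi_k$ be the orthogonal projector onto $\cL_k$. In the first half-sweep $\cL_k$ contains the range of $\Pi_{k-1}X_k\Omega_k$, and the result is $\vec y=\Pi_{d-1}\vec x$. The operators $\Delta_k:=\Pi_{k-1}-\Pi_k$ are mutually orthogonal projectors, $\Delta_k$ acts on the first $k$ modes only, and
\begin{equation}\label{eq:basic}
\vec x-\vec y=\sum_{k=1}^{d-1}\Delta_k\vec x,\qquad \Delta_kX_k\Omega_k=0 .
\end{equation}

Two of our examples use large modes. Let $n_2=\dots=n_d=n\to\infty$, with the slices drawn once and for all. By the law of large numbers the maps $M\mapsto\frac1n\sum_iG_{k,i}^TMG_{k,i}$ converge to $M\mapsto\frac{\tr M}{s}I$. Hence, for $k<d$,
\begin{equation}\label{eq:lln}
s\,n^{k-d}\,\Omega_k^T\Omega_k\to I\quad\text{almost surely.}
\end{equation}
The limit is zero instead if the rows of $\Omega_k$ are restricted, in one mode, to a fixed finite set of indices.

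\subsection{Earlier Results}
For $d=2$ the first half-sweep is the randomized range finder. With $s=r+p$, its expected squared error is at most $1+r/(p-1)$ times the optimum \cite{HMT}. For higher orders and independent Gaussian test matrices, \cite{HSW} proves quasi-optimality with a factor proportional to $\sqrt{d-1}$. Mahankali, Woodruff and Zhang \cite{MWZ} reach the factor $1+\varepsilon$ at rank $\mathcal O(dr\log d/\varepsilon)$, again with a fresh sketch in every step. Cedillo Vayson de Pradenne and Cotler \cite{CC} reach it at rank $\mathcal O(r/\varepsilon)$ by a deterministic sweep that shrinks the singular values of the given tensor. None of these methods for $d>2$ is an ALS half-sweep.

The first half-sweep from the Gaussian start is the randomize-then-orthogonalize rounding method of Al Daas et al.\ \cite{AlD}. Random tensor trains have been studied as embeddings in \cite{RR,MS} and as trace estimators in \cite{BKO}. The closest work is that of Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF}. They prove subspace embedding properties for a family of TT sketches that includes \eqref{eq:omega}, once the total rank is at least of order $dr$. They deduce quasi-optimality of the rounding by applying a matrix bound to each of the $d-1$ matricizations. This already gives a positive answer to the first question of \cite{HSW} at such ranks, with a factor that accumulates over the matricizations.

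To our knowledge, it was not known whether the half-sweep is nearly optimal, what happens at smaller ranks, whether another start or further sweeps can lower the required rank, or what holds for other functionals.

\section{Error Bound for the First Half-Sweep}\label{sec:upper}
Each projector $\Delta_k$ depends on all components of the start, so conditioning on the earlier steps leaves no fresh randomness. We avoid the distribution of the $\Delta_k$ altogether and use only \eqref{eq:basic}. The idea is to reconstruct the low rank part of $\vec x$ from each sketch $X_k\Omega_k$, in such a way that all $d-1$ reconstruction errors come from a single martingale. This martingale runs from right to left, against the direction of the sweep.

\subsection{A Single Gaussian Matrix}
We first show that one Gaussian matrix can be undone exactly on a given small subspace, and without bias everywhere else. Throughout this section
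\[
s=r+p,\qquad p\ge2,\qquad \mu:=\frac{s}{p-1},\qquad \lambda:=\frac{s+1}{p-1}=1+\frac{r+2}{p-1}.
\]

\begin{lemma}\label{lem:core}
Let $\cA\subseteq\R^m$ be a subspace with $1\le\dim\cA\le r$ and orthogonal projector $P_\cA$. Let $G\in\R^{m\times s}$ have independent $\mathcal N(0,1/s)$ entries. There is a matrix $F=F(G,\cA)\in\R^{s\times m}$ such that for all $u,h\in\R^m$
\begin{enumerate}
\item[(a)] $P_\cA GF=P_\cA$ almost surely, and $\E\,GF=I$,
\item[(b)] $\E\,\big(u^T(GF-I)h\big)^2\le\frac2p\|u\|^2\|h\|^2$,
\item[(c)] $\E\,\|G^Tu\|^2\|Fh\|^2\le\lambda\|u\|^2\|h\|^2$, with $\mu$ in place of $\lambda$ if $h\in\cA$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use orthonormal coordinates adapted to $\cA\oplus\cA^\perp$. Let $G'$ and $G''$ be the two row blocks of $G$, and write $u=(u',u'')$ and $h=(a,b)$. Let $P$ be the orthogonal projector onto the kernel of $G'$, which has dimension $q=s-\dim\cA\ge p$. Set
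\[
F:=\begin{pmatrix}G'^\dagger&\frac sqPG''^T\end{pmatrix},\qquad\text{so that}\qquad
GF=\begin{pmatrix}I&0\\G''G'^\dagger&\frac sqG''PG''^T\end{pmatrix}.
\]
Since $G'$ and $G''$ are independent, (a) follows.

For (b), the terms $u''^TG''G'^\dagger a$ and $u''^T(\frac sqG''PG''^T-I)b$ are odd and even in $G''$, hence uncorrelated. By \eqref{eq:wishart} and the Gaussian fourth moment formula, their second moments are
\[
\frac{\|u''\|^2\|a\|^2}{q-1}\qquad\text{and}\qquad\frac{\|u''\|^2\|b\|^2+\langle u'',b\rangle^2}{q}.
\]
As $1/(q-1)\le2/q\le 2/p$, this proves (b).

For (c), note that $\|Fh\|^2=\|G'^\dagger a\|^2+\frac{s^2}{q^2}\|PG''^Tb\|^2$ is even in $G''$. We may therefore replace $\|G^Tu\|^2$ by $\|G'^Tu'\|^2+\|G''^Tu''\|^2$. Choose the coordinates so that $a$ is a multiple of $e_1$. Then $\|G'^\dagger a\|^2=\|a\|^2/\zeta$, where $\zeta$ is the squared distance of the first row of $G'$ from the span of the others. Moreover $\|G'^Tu'\|^2$ is the sum of $(u'_1)^2\zeta$ and a variable independent of $\zeta$. Since $\E\zeta\,\E\zeta^{-1}\ge1$, these two squared norms are non-positively correlated. The terms containing $a$ thus contribute at most $\frac{s}{q-1}\|u\|^2\|a\|^2$. The terms containing $b$ contribute exactly
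\[
\frac{s\|u\|^2\|b\|^2+2\langle u'',b\rangle^2}{q}\le\frac{s+2}{p}\|u\|^2\|b\|^2 .
\]
Finally $\frac s{q-1}\le\mu\le\lambda$ and $\frac{s+2}p\le\lambda$.
\end{proof}

\subsection{The Gaussian Start}

\begin{theorem}[Error bound]\label{thm:upper}
Let $\vec y$ be the result of the first half-sweep for a tensor $\vec x$, from the Gaussian start of rank $s=r+p$ with $p\ge2$. Then
\[
\E\,\|\vec x-\vec y\|^2\le(1+\vartheta)\,\err_r(\vec x)^2,\qquad
\vartheta:=2\lceil\log_2d\rceil^2\left[\Big(1+\frac{r+2}{p-1}\Big)^{d-1}-1\right].
\]
More precisely, for every $\vec z$ of TT-rank at most $r$ there is a random variable $\Xi\ge0$ with $\E\,\Xi\le\vartheta\|\vec x-\vec z\|^2$ and
\begin{equation}\label{eq:two}
\|\vec x-\vec y\|^2\le\|\vec x-\vec z\|^2+\Xi,\qquad\|\vec y-\vec z\|\le\|\vec x-\vec z\|+\sqrt\Xi .
\end{equation}
For $0<\varepsilon\le1$ we have $\vartheta\le\varepsilon$ as soon as $p\ge1+4\lceil\log_2d\rceil^2(d-1)(r+2)/\varepsilon$.
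\end{theorem}
\begin{proof}
The case $\vec z=0$ is trivial. Otherwise put $\vec e=\vec x-\vec z$, with matricizations $E_k$. Let the columns of $V_k$ be an orthonormal basis of the row space of $Z_k$, and let $V_d=1$. These spaces are nested, so $V_k=(I\otimes V_{k+1})C_k$ with $C_k^TC_k=I$. Let $\Theta_k$ be the projector $V_kV_k^T$ acting on the modes $k+1,\dots,d$. It commutes with $\Delta_k$, it fixes $\vec z$, and $\Theta_k\Theta_j=\Theta_k$ for $j\ge k$.

\emph{Step 1: the excess error.} Define
\[
\Xi:=\sum_{k=1}^{d-1}\|\Delta_k\Theta_k\vec x\|^2 .
\]
We have $\|\Delta_k\vec x\|^2=\|\Delta_k(I-\Theta_k)\vec e\|^2+\|\Delta_k\Theta_k\vec x\|^2$ and $\sum_k\|\Delta_k\vec e\|^2\le\|\vec e\|^2$. This gives the first inequality in \eqref{eq:two}. With $\Pi=\Pi_{d-1}$, the identity $\Delta_k\vec z=\Delta_k\Theta_k\vec x-\Theta_k\Delta_k\vec e$ gives $\|(I-\Pi)\vec z\|\le\sqrt\Xi+\|(I-\Pi)\vec e\|$. Since $\|\vec y-\vec z\|^2=\|\Pi\vec e\|^2+\|(I-\Pi)\vec z\|^2$, the second inequality follows.

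\emph{Step 2: reconstruction matrices.} Starting from $H_d=1$, define for $k=d-1,\dots,1$
\[
A_k:=(I\otimes\Omega_{k+1})^TV_k,\qquad\tilde H_k:=(I\otimes H_{k+1})C_k,\qquad H_k:=F_k\tilde H_k,
\]
where $F_k=F(G_k,\operatorname{range}A_k)$ is given by lemma \ref{lem:core}. The matrices $A_k$ and $\tilde H_k$ depend only on $G_{k+1},\dots,G_{d-1}$. We claim that
\begin{equation}\label{eq:inv}
V_k^T\Omega_kH_k=I,\qquad\E\big[\|E_k\Omega_k\|^2H_k^TH_k\big]\preceq\lambda^{d-k}\|\vec e\|^2I .
\end{equation}
Both hold for $k=d$. If they hold for $k+1$, then
\[
A_k^T\tilde H_k=C_k^T(I\otimes V_{k+1}^T\Omega_{k+1}H_{k+1})C_k=I .
\]
In particular $A_k\ne0$, and part (a) gives $V_k^T\Omega_kH_k=A_k^TG_kF_k\tilde H_k=I$. The matrix $E_k(I\otimes\Omega_{k+1})$ is a reshaping of $E_{k+1}\Omega_{k+1}$. Apply part (c), conditionally on $G_{k+1},\dots,G_{d-1}$, to each of its rows. For every fixed vector $c$ this yields
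\[
\E\,\|E_k\Omega_k\|^2\|H_kc\|^2\le\lambda\,\E\,\|E_{k+1}\Omega_{k+1}\|^2\|(I\otimes H_{k+1})C_kc\|^2\le\lambda^{d-k}\|\vec e\|^2\|c\|^2 .
\]

\emph{Step 3: the martingale.} Let $\vec t_k$ be the tensor whose $k$-th matricization is $X_k\Omega_kH_kV_k^T$. Then $\vec t_d=\vec x$, and $\Delta_k\vec t_k=0$ for $k<d$ by \eqref{eq:basic}. The $k$-th matricization of $\boldsymbol\xi_k:=\vec t_k-\Theta_k\vec t_{k+1}$ is
\[
X_k(I\otimes\Omega_{k+1})(G_kF_k-I)\tilde H_kV_k^T .
\]
Here $X_k$ can be replaced by $E_k$, because $Z_k(I\otimes\Omega_{k+1})=Z_kV_kA_k^T$ and $A_k^T(G_kF_k-I)=0$. By part (a), $\boldsymbol\xi_k$ has mean zero given $G_{k+1},\dots,G_{d-1}$. Hence $\E\langle\boldsymbol\xi_k,\boldsymbol\xi_j\rangle=0$ for $k\ne j$. By part (b) and \eqref{eq:inv},
\[
\E\|\boldsymbol\xi_k\|^2\le\frac2p\,\E\,\|E_{k+1}\Omega_{k+1}\|^2\|\tilde H_k\|^2\le\frac{2r}p\lambda^{d-k-1}\|\vec e\|^2 .
\]
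Since $r/p\le\lambda-1$, summation gives
\begin{equation}\label{eq:var}
\sum_{k=1}^{d-1}\E\|\boldsymbol\xi_k\|^2\le2(\lambda^{d-1}-1)\|\vec e\|^2 .
\end{equation}
Unrolling the definition of $\boldsymbol\xi_k$ shows $\vec t_k=\Theta_k(\vec x+\sum_{j\ge k}\boldsymbol\xi_j)$. From $\Delta_k\vec t_k=0$ we obtain
\[
\Xi\le\sum_{k=1}^{d-1}\Big\|\Delta_k\sum_{j=k}^{d-1}\boldsymbol\xi_j\Big\|^2 .
\]

\emph{Step 4: removing the projectors.} We use the dyadic decomposition from the proof of the Rademacher--Menshov inequality \cite{KS}. Let $L=\lceil\log_2d\rceil$. For each $0\le i<L$, cut $\{1,\dots,d-1\}$ into consecutive blocks of length $2^i$, beginning at the right end and discarding an incomplete block. Every set $\{k,\dots,d-1\}$ is a disjoint union of at most $L$ of these blocks. Write $\boldsymbol\xi_B=\sum_{j\in B}\boldsymbol\xi_j$. The Cauchy--Schwarz inequality and the orthogonality of the $\Delta_k$ give, for every realization,
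\[
\Xi\le L\sum_B\sum_k\|\Delta_k\boldsymbol\xi_B\|^2\le L\sum_B\|\boldsymbol\xi_B\|^2 .
\]
Every index lies in at most $L$ blocks, so $\E\,\Xi\le L^2\sum_j\E\|\boldsymbol\xi_j\|^2\le\vartheta\|\vec e\|^2$ by \eqref{eq:var}. The last assertion follows from $\lambda^{d-1}\le\exp(\varepsilon/(4L^2))\le1+\varepsilon/(2L^2)$.
\end{proof}

By Markov's inequality for $\Xi$, the squared error is at most $(1+\vartheta/\delta)\err_r(\vec x)^2$ with probability at least $1-\delta$. The same bound holds for all later iterates. Note that $\vartheta$ does not depend on the mode sizes or on the singular values of $\vec x$.

\section{Necessity of the Oversampling}\label{sec:lower}
All examples in this section use one mechanism. If $r$ basis tensors agree in many modes, the start multiplies their sketches by one long product of matrices, and this makes them almost linearly dependent. For Gaussian matrices the effect is described by the Lyapunov exponents computed by Newman \cite{New}. One direction of the low rank part then becomes less visible than a very small perturbation.

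\subsection{The Exact Growth in the Order}

\begin{proposition}\label{prop:rate}
Let $s\ge r+2$ and $\mu=s/(s-r-1)$. Let $C(d,r,s)$ be the smallest constant such that the first half-sweep from the Gaussian start satisfies $\E\|\vec x-\vec y\|^2\le C(d,r,s)\err_r(\vec x)^2$ for all tensors of order $d$. Then
\[
\frac rs\,\mu^{d-1}\le C(d,r,s)\le3s\,\mu^{d-1}.
\]
\end{proposition}
\begin{proof}
For the upper bound, repeat step 2 above, but project the columns of $\tilde H_k$ onto the range of $A_k$ before applying $F_k$. Then \eqref{eq:inv} holds with $\mu$ in place of $\lambda$. The $k$-th matricization of $\vec t_k-\vec z$ is $E_k\Omega_kH_kV_k^T$, so $\E\|\vec t_k-\vec z\|^2\le r\mu^{d-k}\|\vec e\|^2$. Since $\Delta_k\vec x=\Delta_k\vec e-\Delta_k(\vec t_k-\vec z)$, we get
\[
C(d,r,s)\le2+2r\sum_{i=1}^{d-1}\mu^i\le2+\frac{2rs}{r+1}\mu^{d-1}\le3s\mu^{d-1}.
\]

For the lower bound let $n_2=\dots=n_d=n$ and $N=n^{d-1}$. Let $V$ have the columns $e_1^{\otimes(d-2)}\otimes e_i$, $1\le i\le r$. Let $X_1$ consist of the two row blocks $KV^T$ and $N^{-1/2}(I-VV^T)$, with $K>0$. Then $\err_r(\vec x)\le1$. Put $M=V^T\Omega_1$ and $\Sigma=\Omega_1^T(I-VV^T)\Omega_1/N$. For large $n$ the Woodbury identity gives
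\[
\|\vec x-\vec y\|^2\ge\|(I-\Pi_1)X_1V\|^2=K^2\tr\big(I+K^2M\Sigma^{-1}M^T\big)^{-1}.
\]
The matrix $M$ does not depend on $n$, and $\Sigma\to I/s$ by \eqref{eq:lln}. Let $n\to\infty$ and then $K\to\infty$, using bounded and monotone convergence. This gives $C(d,r,s)\ge\E\tr(MM^T)^{-1}/s$. As $M$ is a product of $d-1$ independent Gaussian matrices, repeated use of \eqref{eq:wishart} shows $\E(MM^T)^{-1}=\mu^{d-1}I$.
\end{proof}

Thus a fixed oversampling, which suffices for matrices, gives a worst case factor exponential in $d$.

\subsection{Arbitrary Random Starts}
One might hope to avoid this loss with orthogonal, sparse or block structured components. We show that no distribution avoids it. The key is that a complex linear family of matrices cannot consist of near isometries, unless the matrices are very tall.

\begin{lemma}\label{lem:iso}
Let $\rho\le s$ and $n\ge100s$. Let $a$ be uniform on the unit sphere of $\C^n$, and let $T:\C^n\to\C^{s\times\rho}$ be linear with $\E\,T(a)^*T(a)=I$. Then $\E\|T(a)\|_1\le\rho\exp(-\rho/(200s))$.
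\end{lemma}
\begin{proof}
Let $g$ be a circular complex Gaussian vector with covariance $I/n$. Let $Y=T(g)$ and let $U$, with $U^*U=I$, be its polar factor. Then
\[
\delta:=\E\|Y-U\|^2=2\rho-2\,\E\|Y\|_1 .
\]
Take an independent copy $(Y',U')$ and an independent uniform phase $\zeta$. The matrix $Y''=(Y+\zeta Y')/\sqrt2$ has the law of $Y$. Let $U''$ be its polar factor and $M=(U+\zeta U')/\sqrt2$. From
\[
M-U''=(Y''-U'')-\big((Y-U)+\zeta(Y'-U')\big)/\sqrt2
\]
we get $\E\|M-U''\|^2\le4\delta$. The operator norm of $M$ is at most $\sqrt2$, so $\|M^*M-I\|\le(1+\sqrt2)\|M-U''\|$. On the other hand $M^*M-I=(\zeta U^*U'+\bar\zeta U'^*U)/2$, and therefore
\[
\E\|M^*M-I\|^2=\tfrac12\E\|U^*U'\|^2=\tfrac12\|\E\,UU^*\|^2\ge\frac{\rho^2}{2s}.
\]
The last step uses that $\E\,UU^*$ is an $s\times s$ matrix of trace $\rho$. As $8(1+\sqrt2)^2<47$, we obtain $\delta\ge\rho^2/(47s)$, that is $\E\|Y\|_1\le\rho(1-\rho/(94s))$. Finally $\E\|Y\|_1=\E\|g\|\cdot\E\|T(a)\|_1$, and H\"older's inequality gives $\E\|g\|\ge(\E\|g\|^4)^{-1/2}=(1+1/n)^{-1/2}\ge\exp(-1/(200s))$.
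\end{proof}

\begin{theorem}[Lower bound for every start]\label{thm:any}
Let $2\le r\le s$, $d\ge3$ and $n_1,\dots,n_d\ge100s$, and assume that
\[
\beta:=550\,s\,\exp\Big(-\frac{(d-2)r}{600\,s}\Big)\le\frac14 .
\]
For every probability distribution on the starts of rank at most $s$ there is a real tensor $\vec x$ with $\err_r(\vec x)\le\beta$, for which the result of the first half-sweep satisfies $\|\vec x-\vec y\|\ge1/2$ with probability at least $0.7$.
\end{theorem}
\begin{proof}
We construct a random $\vec x$, with a law that does not depend on the start, such that for every fixed start both inequalities hold with probability at least $0.7$. Fubini's theorem then gives the claim.

Let $N=n_2\cdots n_d$, and let the $s'\le s$ columns of $\Omega$ be an orthonormal basis of $\cR_1$. Since the right spaces are nested,
\[
\Omega^T(v_2\otimes\dots\otimes v_d)=W_2(v_2)\cdots W_d(v_d),
\]
where $W_k(v)$ is linear in $v$ and has at most $s$ rows. The formula extends to complex vectors. Let $\rho=\lfloor r/2\rfloor\ge r/3$. Independently draw uniform complex unit vectors $a_2,\dots,a_{d-1}$ and a uniform $B\in\C^{n_d\times\rho}$ with orthonormal columns. Put
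\[
V=a_2\otimes\dots\otimes a_{d-1}\otimes B,\qquad
\Gamma_k=N\,\E\big[V^*\Omega\Omega^TV\mid a_k,\dots,a_{d-1},B\big]\quad(2\le k\le d).
\]
Then $\Gamma_k=M_k^*S_kM_k$, where $M_k=W_k(a_k)\cdots W_d(B)$ and $S_k\succeq0$ is deterministic.

Let $k<d$ and condition on $a_{k+1},\dots,a_{d-1},B$. The mean of $\Gamma_k$ is then $\Gamma_{k+1}$. If $\Gamma_{k+1}$ is singular, so is $\Gamma_k$ almost surely. Otherwise lemma \ref{lem:iso} applies to $T(a)=S_k^{1/2}W_k(a)M_{k+1}\Gamma_{k+1}^{-1/2}$, padded with zero rows. By the inequality of arithmetic and geometric means,
\[
\Big(\frac{\det\Gamma_k}{\det\Gamma_{k+1}}\Big)^{1/(2\rho)}\le\frac{\|T(a_k)\|_1}{\rho}.
\]
Also $\E\tr\Gamma_d=\rho s'$, so $\E(\det\Gamma_d)^{1/(2\rho)}\le\sqrt s$. Together,
\[
\E\,\sigma_{\min}(\sqrt N\,\Omega^TV)\le\E(\det\Gamma_2)^{1/(2\rho)}\le\nu:=\sqrt s\exp\Big(-\frac{(d-2)r}{600s}\Big),
\]
where $\sigma_{\min}$ is the least norm of the image of a unit vector. With probability at least $0.9$, the range of $V$ thus contains a unit vector $v$ with $\sqrt N\|\Omega^Tv\|\le10\nu$. As $\Omega$ is real, the normalized real or imaginary part of $v$ satisfies the same bound. We call this real unit vector $v$ from now on.

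Let the columns of $\hat V$ be an orthonormal basis of the span of the real and imaginary parts of the columns of $V$. Let $G\in\R^{(2s+1)\times N}$ have independent $\mathcal N(0,1/N)$ entries. Define $X_1$ by the row blocks $\hat V^T$, $100\nu G$ and zero. The first block alone is a tensor of TT-rank at most $2\rho\le r$. Indeed, its $k$-th row space lies in the span of the real and imaginary parts of the columns of $a_{k+1}\otimes\dots\otimes a_{d-1}\otimes B$.

We have $\E\|G\|^2\le3s$, and $\E\|(\sqrt NG\Omega)^\dagger\|^2=s'/(2s-s')\le1$ by \eqref{eq:wishart}. So with total probability at least $0.7$ the vector $v$ exists, $\|G\|^2\le30s$, and $\sigma_{\min}(\sqrt NG\Omega)\ge10^{-1/2}$. On this event $\err_r(\vec x)\le100\nu\|G\|\le\beta$. Moreover $X_1\Omega$ has full column rank, so its range is $\cL_1$. The unit vector $u=(\hat V^Tv,0,0)$ satisfies $u^TX_1\Omega=v^T\Omega$, whence
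\[
\|\Pi_1u\|\le\frac{\|\Omega^Tv\|}{\sigma_{\min}(X_1\Omega)}\le10^{-1/2}.
\]
Since $\|X_1v-u\|\le\beta$, we conclude $\|\vec x-\vec y\|\ge\|(I-\Pi_1)X_1v\|\ge\sqrt{0.9}-\beta\ge1/2$.
\end{proof}

\subsection{Further Sweeps}
For matrices the ALS is a subspace iteration, and a poorly captured direction is eventually recovered. We now show that for higher orders it can be lost for good. We use tensors of rank $s+1$, for which each step drops exactly one direction and can be solved in closed form.

Let $d\ge3$, $1\le r\le s$, $S=\{1,\dots,r\}$ and $T=\{r+1,\dots,s+1\}$. For mode sizes at least $s+1$ and $w>0$ consider
\begin{equation}\label{eq:xw}
\vec x_w=\sum_{t\in S}e_t\otimes e_1^{\otimes(d-2)}\otimes e_t+w\sum_{t\in T}e_t^{\otimes d}.
\end{equation}
For $k<d$ its $k$-th matricization is $U_kWV_k^T$. The $s+1$ orthonormal columns of $U_k$ and $V_k$ are the left and right factors of the terms, and $W$ is diagonal with entries $1$ on $S$ and $w$ on $T$.

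The \emph{overlap matrix} of $\cL_k$ is $P_k=U_k^T\Pi_kU_k$. That of $\cR_k$ is defined in the same way with $V_k$. We call such a space \emph{regular} if it has dimension $s$ and the kernel of its overlap matrix is spanned by a vector $h=(h_S,h_T)$ with $h_S\ne0$ and $h_T\ne0$. We call $h$ the \emph{missing direction} and put
\[
\eta(h):=\|h_T\|/\|h_S\| .
\]
A small $\eta$ means that part of the first sum in \eqref{eq:xw} is lost. Indeed, for a left space $\Pi_kU_kh=0$ implies
\begin{equation}\label{eq:lost}
\|\Pi_kU_kv\|\le\eta(h)\qquad\text{for }v=(h_S/\|h_S\|,0),
\end{equation}
and likewise for right spaces. Below, block diagonal means one block for $S$ and a scalar block for each $t\in T$.

\begin{lemma}\label{lem:step}
Consider a left to right step for $\vec x_w$ at position $k<d$. Assume that $\cR_k$ is regular with missing direction $h$, and that $D=U_k^T\Pi_{k-1}U_k$ is block diagonal and invertible. Then the new space $\cL_k$ is regular with missing direction $g=D^{-1}W^{-1}h$. With $\varphi_S=g_S^TD_{SS}g_S$ and $\varphi_T=g_T^TD_{TT}g_T$, the diagonal blocks of $P_k$ are invertible and satisfy
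\[
\big((P_k)_{SS}\big)^{-1}=D_{SS}^{-1}+\frac{g_Sg_S^T}{\varphi_T},\qquad(P_k)_{tt}\ge\Big(1-\frac{\varphi_T}{\varphi_S}\Big)D_{tt}\quad(t\in T).
\]
\end{lemma}
\begin{proof}
Let $\tilde U=\Pi_{k-1}U_k$, so that $\tilde U^T\tilde U=D$. The column space of the new iterate is $\tilde UW(h^\perp)$, which has dimension $s$. Its orthogonal complement in the range of $\tilde U$ is spanned by $\tilde Ug$. Hence
\[
P_k=D-\frac{Dgg^TD}{\varphi_S+\varphi_T}.
\]
Both $\varphi_S$ and $\varphi_T$ are positive. The claims follow by inspecting the diagonal and by the Sherman--Morrison formula.
\end{proof}

For $k=1$ we have $D=I$. For $k\ge2$, the matrix $D$ is the block diagonal part of $P_{k-1}$, because different blocks use orthogonal vectors in mode $k$. By symmetry the same statements hold for right to left steps.

\begin{lemma}\label{lem:trap}
Let $\Lambda\ge2$, $0<\tau\le1$ and $0<\epsilon\le\tau^3/(18d\Lambda^3)$. Assume that the start is regular, with missing directions $h^1,\dots,h^{d-1}$ such that
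\[
\eta(h^1)\le\epsilon,\qquad\eta(h^k)\le\Lambda,\qquad|\langle h^k_S,h^1_S\rangle|\ge\|h^k_S\|\,\|h^1_S\|/\Lambda\quad\text{for all }k.
\]
Run the ALS for $\vec x_w$, where $w\ge\tau$ may change from step to step. Then every space it computes is regular, and its missing direction satisfies $\eta\le\epsilon/\tau\le1/400$.
\end{lemma}
\begin{proof}
Regularity follows from lemma \ref{lem:step} by induction. Let $c=h^1_S/\|h^1_S\|$, and choose signs so that $\langle h_S^k,c\rangle\ge\|h^k_S\|/\Lambda$. Consider the convex cone
\[
\cK=\big\{v\in\R^r:\ \|v-\langle v,c\rangle c\|\le\langle v,c\rangle/(2\Lambda)\big\}.
\]
If $v\in\cK$ and $\langle v',c\rangle\ge\|v'\|/\Lambda$, which holds in particular for $v'\in\cK$, then
\begin{equation}\label{eq:cone}
\langle v,v'\rangle\ge\frac{\langle v,c\rangle\|v'\|}{2\Lambda}\ge\frac{\|v\|\,\|v'\|}{3\Lambda}.
\end{equation}

Consider a half-sweep whose incoming directions, listed in the order of use, satisfy $\eta(h^1)\le\epsilon$ and $\eta(h^k)\le\Lambda$. Assume that it is the first half-sweep, or that all $h^k_S$ lie in $\cK$. We show that the outgoing directions satisfy
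\[
g^k_S\in\cK\ \text{ for all }k,\qquad\eta(g^1)\le\epsilon/\tau,\qquad\eta(g^k)\le\epsilon\ \text{ for }k\ge2 .
\]
The next half-sweep uses $g^{d-1}$ first, and $d-1\ge2$. So this proves the lemma by induction.

Write $K_k=((P_k)_{SS})^{-1}$. In the first step $D=I$. Hence $g^1_S=h^1_S\in\cK$, $\eta(g^1)\le\epsilon/\tau$ and $\varphi_T/\varphi_S\le\epsilon^2/\tau^2\le1/(2d)$. Furthermore
\[
K_1=I+\gamma\,vv^T,\qquad v=h_S^1/\|h_S^1\|,\qquad\gamma\ge\tau^2/\epsilon^2 .
\]

Let $k\ge2$, and assume that all earlier steps of this half-sweep had $g_S\in\cK$ and $\varphi_T/\varphi_S\le1/(2d)$. Then $D_{tt}\ge1/2$ for $t\in T$. Omitting the index $k$, we get $\|g_T\|\le2\|h_T\|/\tau$ and $\varphi_T\le2\|h_T\|^2/\tau^2$. From $K_{k-1}\succeq K_1$ and \eqref{eq:cone},
\[
\|g_S\|\,\|h_S\|\ge\varphi_S=h_S^TK_{k-1}h_S\ge\frac{\tau^2}{9\Lambda^2\epsilon^2}\|h_S\|^2 .
\]
Consequently
\[
\eta(g)\le\frac{18\Lambda^3\epsilon^2}{\tau^3}\le\epsilon,\qquad\frac{\varphi_T}{\varphi_S}\le\frac{18\Lambda^4\epsilon^2}{\tau^4}\le\frac{\Lambda\epsilon}\tau\le\frac1{2d}.
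\]
By lemma \ref{lem:step} and \eqref{eq:cone}, $g_S=K_{k-1}h_S$ is the sum of $K_1h_S$ and a nonnegative combination of $g^2_S,\dots,g^{k-1}_S$. It remains to see that $K_1h_S=h_S+\gamma\langle v,h_S\rangle v$ lies in $\cK$. This is clear if $h_S\in\cK$. In the first half-sweep it follows from $v=c$, $\langle c,h_S\rangle\ge\|h_S\|/\Lambda$ and $\gamma\ge2\Lambda^2$.
\end{proof}

\begin{theorem}[Lower bound for all sweeps]\label{thm:trap}
Let $2\le r\le s$ and $d\ge3$, and assume that
\[
\beta:=(12sd)^6\exp\Big(-\frac{(d-1)r}{24\,s}\Big)\le1 .
\]
There is a tensor $\vec x$ with mode sizes $s+1$, with $s+1$ non-zero entries and with $\err_r(\vec x)\le\beta$, such that the following holds. With probability at least $0.9$, all iterates of the ALS from the Gaussian start of rank $s$ satisfy $\|\vec x-\vec y\|\ge0.99$.
\end{theorem}
\begin{proof}
Set
\[
\delta=\frac1{30sd},\qquad\Lambda=\frac s{\delta^3},\qquad\epsilon=\Lambda\exp\Big(-\frac{(d-1)r}{8s}\Big),\qquad\tau=(18d\Lambda^3\epsilon)^{1/3},
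\]
and take $\vec x=\vec x_\tau$. Then $\err_r(\vec x)\le\sqrt s\,\tau\le\beta\le1$. We verify the assumptions of lemma \ref{lem:trap}.

The missing direction $h^k$ is the linear relation between the rows $m_1,\dots,m_{s+1}$ of $V_k^T\Omega_k$. The block of rows in $S$ is a product of $d-k$ independent Gaussian matrices, and so is each row in $T$. These products use different slices. They are therefore independent, and each is invariant in law under rotations of $\R^s$. In particular the start is almost surely regular.

\emph{Size of $\eta$.} Let $t\in T$, and let $\nu$ be a unit normal of the $s-1$ rows other than $m_r$ and $m_t$. Then
\begin{equation}\label{eq:cramer}
|h^k_t|/|h^k_r|=|\langle m_r,\nu\rangle|\,/\,|\langle m_t,\nu\rangle| .
\end{equation}
The numerator is at most the distance $\ell$ of $m_r$ from the span of $m_1,\dots,m_{r-1}$. By successive QR decompositions, $\ell^2$ is a product of $d-k$ independent variables $\chi^2_{s-r+1}/s$. Likewise $\|m_t\|^2$ is a product of $d-k$ independent variables $\chi^2_s/s$. Let $\psi$ be the digamma function. For independent $\chi^2$ variables, the bound $\psi'(y)\ge1/y$ gives
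\begin{align*}
\log\E\Big(\frac{\chi^2_{s-r+1}}{\chi^2_s}\Big)^{1/4}
&=-\int_0^{1/4}\Big[\psi\big(\tfrac s2-\tfrac14+y\big)-\psi\big(\tfrac{s-r+1}2+y\big)\Big]dy\\
&\le-\frac{2r-3}{8s}\le-\frac r{16s}.
\end{align*}
By Markov's inequality, $\ell/\|m_t\|\le\delta^{-2}\exp(-(d-k)r/(8s))$ except with probability $\delta$. The direction of $m_t$ is uniform and independent of $\nu$, so $|\langle m_t,\nu\rangle|\ge\delta\|m_t\|/\sqrt s$ except with probability $\delta$. Hence, except with probability $2(s-1)\delta$,
\[
\eta(h^k)\le\Lambda\exp\big(-(d-k)r/(8s)\big).
\]

\emph{Angles.} Fix $k\ge2$, and let $B$ be the Gram matrix of $m_1,\dots,m_r$. Given these rows, the span of the rows in $T$ is a uniform subspace. So the line through $B^{1/2}h^k_S$ is uniform. Now condition on $\Omega_k$. The block of rows of $V_1^T\Omega_1$ in $S$, multiplied from the left by $B^{-1/2}$, has the law of a product of Gaussian matrices. It is invariant under rotations of $\R^r$ and independent of the rows in $T$. So the line through $B^{1/2}h^1_S$ is uniform and independent of $\Omega_k$.

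Given $B$, the lines through $h^k_S$ and $h^1_S$ are thus those of two independent centered Gaussian vectors $g,g'$ with a common covariance. Scale it to have largest eigenvalue one. Given $g'$, the variance of $\langle g,g'\rangle$ is at least the square of the coordinate of $g'$ along a leading eigenvector. Hence $|\langle g,g'\rangle|\ge\delta^2$ except with probability $2\delta$. Also $\|g\|^2,\|g'\|^2\le r/\delta$ except with probability $2\delta$. The cosine of the angle between the lines is then at least $\delta^3/r\ge1/\Lambda$.

The total failure probability is at most $(d-1)(2s+2)\delta\le0.1$. Otherwise lemma \ref{lem:trap} applies. By \eqref{eq:lost}, at the end of every left to right half-sweep
\[
\|\vec x-\vec y\|\ge\|(I-\Pi_1)X_1V_1v\|=\|(I-\Pi_1)U_1v\|\ge0.99 .
\]
As the error never increases, this bound holds for all iterates.
\end{proof}

If $s\le c\,dr/\log(dr)$ for a small absolute constant $c$, then $\beta\le\exp(-\Omega(dr/s))$ in both theorems of this section. Together with theorem \ref{thm:upper}, this places the threshold at $s=dr$, up to logarithmic factors.

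\section{General Objective Functionals}\label{sec:general}
We turn to the second question of \cite{HSW}. The simplest functionals beyond approximation are
\begin{equation}\label{eq:J}
\cJ(\vec y)=\langle\vec y-\vec u,A(\vec y-\vec u)\rangle
\end{equation}
with $A$ symmetric positive definite, that is, linear systems with solution $\vec u$. In view of theorem \ref{thm:upper}, one could expect that a rank polynomial in $d$, in the rank of $\vec u$ and in the condition number suffices. This is false. A random right space sees only an average of $A$ over the modes not yet visited. This average can tilt every left space by a small angle, and the tilts accumulate.

\begin{theorem}[Failure for linear systems]\label{thm:general}
There is an absolute constant $C$ with the following property. Let $\kappa>1$, $a=(\kappa-1)/(\kappa+1)$, $s\ge2$ and $d\ge Ca^{-2}\log(s/a)$. For every sufficiently large mode size $n$ there are a symmetric positive definite $A$ of condition number at most $\kappa$ and a rank one tensor $\vec u$ with $\|\vec u\|=1$, such that the following holds. With probability at least $0.9$, the ALS for \eqref{eq:J} from the Gaussian start of rank $s$ satisfies $\|\vec y-\vec u\|\ge0.99$ after the first half-sweep and at all later steps.
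\end{theorem}
\begin{proof}
\emph{Step 1: construction.} Number the unit vectors of $\R^n$ from $e_0$. Let $Q$ be the projector onto the orthogonal complement of $e_0,\dots,e_{s+1}$. Call a tensor or space \emph{confined} if $Q$ annihilates it in each of its modes. In the plane of $e_0$ and $e_1$ choose orthonormal vectors $l,l'$ such that $l+al'$ is a positive multiple of $e_1$, and put $N=ll'^T+l'l^T$. With $m=d-3$ define
\begin{gather*}
\vec u=e_1^{\otimes d},\qquad\vec j=\frac1{\sqrt s}\sum_{t=2}^{s+1}e_{\min(t,s)}^{\otimes m}\otimes e_t^{\otimes3},\\
A=I+a(\vec u\vec j^T+\vec j\vec u^T)+a\sum_{i=1}^mT_i,\qquad T_i=(ll^T)^{\otimes(i-1)}\otimes N\otimes Q\otimes I .
\end{gather*}
The symmetric operators $\vec u\vec j^T+\vec j\vec u^T,T_1,\dots,T_m$ have norm one and mutually orthogonal ranges. So the spectrum of $A$ lies in $[1-a,1+a]$. The right hand side is $\vec b=A\vec u=\vec u+a\vec j$.

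For $k\le m$ the matricization $B_k$ has rank $s$, with left factors $e_1^{\otimes k},\dots,e_s^{\otimes k}$. At these positions the overlap matrices are $s\times s$. If the first $m+1$ modes are merged, $\vec b$ is, up to a change of orthonormal basis, the order three tensor \eqref{eq:xw} with $r=1$ and $w=a/\sqrt s$. So at the positions $m+1$ and $m+2$ we may speak of regular spaces and missing directions.

The operator $A$ commutes with $Q$ in each mode. Hence the minimizer at position $k$ is always annihilated by $Q$ in mode $k$.

\emph{Step 2: the first half-sweep.} Let $n\to\infty$ as in \eqref{eq:lln}. Suppose that $\cL_{k-1}$ is confined and converges, and write the minimizer at position $k<d$ as $Y_k=s\,n^{k-d}M\Omega_k^T$. The columns of $M$ are confined and lie in $\cL_{k-1}\otimes\R^n$, so they belong to a fixed finite dimensional space. The normal equations read
\[
\Pi_{k-1}(A\vec y)_k\Omega_k=\Pi_{k-1}B_k\Omega_k ,
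\]
where $(A\vec y)_k$ is the $k$-th matricization. The matrix $B_k\Omega_k$ does not depend on $n$. On the left, $T_i\vec y=0$ for $i<k$. By \eqref{eq:lln} and the remark after it, the contributions of $T_i$ for $i>k$ and of the rank two term tend to zero, and the factor $Q$ in $T_k$ acts as the identity in the limit. Thus $M$ converges almost surely to the unique solution of the limiting positive definite system
\[
\Pi_{k-1}A^{(k)}M=\Pi_{k-1}B_k\Omega_k,\qquad
A^{(k)}=\begin{cases}I+a(ll^T)^{\otimes(k-1)}\otimes N,&k\le m,\\I,&k>m.\end{cases}
\]
If this solution has rank $s$, then $\cL_k$ is confined for large $n$ and converges to its range.

We claim that for $k\le m$
\[
\cL_k\to\operatorname{span}\{l^{\otimes k},e_2^{\otimes k},\dots,e_s^{\otimes k}\}.
\]
The sketches of the $s$ right factors of $B_k$ are independent and rotation invariant, hence almost surely linearly independent. By induction, the range of the limiting right hand side is therefore spanned by $l^{\otimes(k-1)}\otimes e_1$ and $e_2^{\otimes k},\dots,e_s^{\otimes k}$. The operator $A^{(k)}$ maps $l^{\otimes k}$ to a multiple of the first of these vectors and fixes the others. This proves the claim.

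At the positions $m+1$ and $m+2$ the limiting steps are those of lemma \ref{lem:step}. At position $m+1$ we have
\[
D=\operatorname{diag}(\omega,1,\dots,1),\qquad\omega=\langle l,e_1\rangle^{2m}=(1+a^2)^{-m}.
\]
Consider the missing directions of $\cR_{m+1}$ and $\cR_{m+2}$. Up to a common scale, the numerator and denominator in \eqref{eq:cramer} are independent absolute values of standard normal variables, each multiplied by at most one factor $(\chi_s^2/s)^{1/2}$. The square root of their ratio has bounded mean. So there is an absolute constant $C_0$ such that, with probability at least $0.95$, both directions have $\eta\le C_0s^2$.

Put $\tau=a/(2\sqrt s)$ and $\epsilon=\tau^3/432$. For $C$ large enough, $\omega$ is at most any prescribed constant multiple of $(a/s)^5$. Then the step at position $m+1$ has $\varphi_T/\varphi_S\le\omega(C_0s^2/\tau)^2\le1/2$. In both steps we therefore have $D_{SS}\le\omega$ and $D_{tt}\ge1/2$, and both outgoing directions satisfy
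\[
\eta\le2\omega C_0s^2/\tau<\epsilon .
\]
By convergence, for large $n$ the following holds with probability at least $0.9$. All left spaces are confined. Their overlap matrices are invertible for $k\le m$. The spaces $\cL_{m+1}$ and $\cL_{m+2}$ are regular with $\eta\le\epsilon$. Fix such an $n$ and such an outcome. No further limit is taken.

\emph{Step 3: all later steps.} We show by induction that the properties just listed persist for all left and right spaces computed from now on, with the bound $\eta\le\epsilon/\tau$.

At each step from the first visit of position $d$ on, the two frozen spaces are confined. So the minimizer is confined, and all $T_i$ vanish on it. Let $P$ be the projector onto the search space, $\pi=\|P\vec u\|^2$ and $\pi'=\|P\vec j\|^2$. The tensors $P\vec u$ and $P\vec j$ are orthogonal in the free mode. Solving the normal equations gives
\[
\vec y=P(\alpha\vec u+\alpha'\vec j),\qquad\alpha=\frac{1-a^2\pi'}{1-a^2\pi\pi'}\in(0,1],\qquad\alpha'=\frac{a(1-\pi)}{1-a^2\pi\pi'} .
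\]
By nestedness, the search space is contained in the space determined by the most recently computed of $\cL_{m+1}$ and $\cR_{m+1}$. Hence $\pi\le400^{-2}$ by \eqref{eq:lost}. Up to the factor $\alpha$, the step is therefore an approximation step for $\vec u+w\sqrt s\,\vec j$, with
\[
w=\frac{\alpha'}{\alpha\sqrt s}\ge\frac{a(1-\pi)}{\sqrt s}\ge\tau .
\]

First consider the spaces with index $k\le m$. Going left, the overlap matrix of $\cL_k$ is invertible. So $\cR_k$ is spanned by the projections of the $s$ right factors of $B_k$ onto $\R^n\otimes\cR_{k+1}$. These are orthogonal in mode $k+1$. They are non-zero because the overlap matrix of $\cR_{k+1}$ has a positive diagonal. Hence $\cR_k$ has an invertible overlap matrix. Going right, it follows successively that $\cL_k=\operatorname{span}\{e_1^{\otimes k},\dots,e_s^{\otimes k}\}$.

When the algorithm returns to position $m+1$, we thus have $D=I$. The updates of the spaces with index $m+1$ and $m+2$ are therefore exactly those of the ALS for the merged order three tensor, with varying $w\ge\tau$. Lemma \ref{lem:trap} applies in mirrored form, with order $3$ and $\Lambda=2$. It shows that these spaces stay regular with $\eta\le\epsilon/\tau$. Every new space is an $s$-dimensional column or row space of a confined tensor, so it is confined. This closes the induction.

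Finally $\langle\vec u,\vec y\rangle=\alpha\pi\le400^{-2}$ at all these steps, and so $\|\vec y-\vec u\|\ge0.99$.
\end{proof}

For fixed $\kappa>1$, a guarantee for all functionals \eqref{eq:J} and all mode sizes therefore needs a rank exponential in $d$. The situation changes if $\cJ$ is used only through its gradient and the start is redrawn. The idea of offsetting the condition number by a larger rank is known from iterative hard thresholding \cite{JTK}.

\begin{proposition}\label{prop:restart}
Let $\cJ$ be $\ell$-strongly convex with $L$-Lipschitz gradient and minimizer $\vec u$, and let $\kappa=L/\ell$. Let $\vec y_{i+1}$ be the result of one half-sweep for the approximation of $\vec y_i-\frac2{L+\ell}\nabla\cJ(\vec y_i)$, from a fresh Gaussian start of rank $s$. Choose $s=\mathcal O(\kappa^2dr\log^2d)$ so that $\vartheta\le\kappa^{-2}$. Then for every $\vec z$ of TT-rank at most $r$
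\[
\big(\E\|\vec y_i-\vec z\|^2\big)^{1/2}\le(1-1/\kappa)^i\|\vec y_0-\vec z\|+2\kappa\|\vec u-\vec z\| .
\]
\end{proposition}
\begin{proof}
The gradient step multiplies the distance to $\vec u$ by at most $a=(\kappa-1)/(\kappa+1)$, see \cite[Theorem 2.1.15]{Nes}. Its result is thus within $a\|\vec y_i-\vec z\|+(1+a)\|\vec u-\vec z\|$ of $\vec z$. By the second inequality in \eqref{eq:two}, the half-sweep multiplies the root mean square distance to $\vec z$ by at most $1+1/\kappa$. Now $(1+1/\kappa)a=1-1/\kappa$ and $(1+1/\kappa)(1+a)=2$. Summing the geometric series finishes the proof.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusions}
For low rank approximation, the link between the ALS and the randomized TT-SVD found in \cite{HSW} leads to a sharp picture. Slightly above rank $dr$, a single half-sweep from a Gaussian start is nearly as accurate as the best rank $r$ approximation. Slightly below it, no start chosen independently of the tensor gives such a guarantee for the first half-sweep, and the Gaussian start does not give it after any number of sweeps. Since rank $\mathcal O(r)$ suffices for a method that adapts to the tensor \cite{CC}, the factor $d$ is the price of choosing the start blindly. For linear systems, even well conditioned ones, no polynomial rank makes the Gaussian start safe.

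Several points remain open. The bounds leave a logarithmic gap between $dr/\log(dr)$ and $dr\log^2d$. The factor $\log^2d$ enters only in the last step of the proof of theorem \ref{thm:upper}, where the projectors are treated as arbitrary. Theorem \ref{thm:any} covers all starts but one half-sweep, while theorem \ref{thm:trap} covers all sweeps but only the Gaussian start. We have not proved a common generalization. The mode size in theorem \ref{thm:general} is not quantified, and no constants were optimized. Finally, our lower bounds are worst case statements about the one-site algorithm. They do not address typical inputs, two-site updates or subspace enrichment.

\end{document}
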